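\documentclass[12pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newtheorem{question}[proposition]{Question}

\begin{document}

\title[High Minima of Fractional Gaussian Noise]{Large Deviations for High Minima of Fractional Gaussian Noise on Intervals of Arbitrary Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G15, 60G22, 60F10, 31C15}

\begin{abstract}
The large deviations rate for a high minimum of a Gaussian process is given by a probability measure of minimal energy. For fractional Gaussian noise with lag $1$ and Hurst index $H>1/2$, Selk found that this measure has two atoms on intervals of length $T\le1$ and, subject to a numerical check, three atoms for $T=2$. We treat all lengths. For $1/2<H<1$, two atoms are optimal exactly up to a threshold $T_1\in(1,\sqrt2)$. Beyond $T_1$ the optimal measure is finitely supported for only finitely many lengths, and $2$ is the only integer among them. For all other lengths beyond $T_1$ it has a nonzero absolutely continuous part. In this range of $H$ we also bound the rate for every $T$ and obtain a two-term expansion as $T\to\infty$. For $H\le1/2$ and every $T$, we identify the optimal measure as the stationary law of an explicit Markov chain.
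\end{abstract}
\maketitle

\section{Introduction}
Consider a centered Gaussian process $X$ with continuous paths and covariance $R$. Adler, Moldavskaya and Samorodnitsky \cite{AMS} proved that
\begin{equation}\label{eq:LDP}
\lim_{u\to\infty}\frac1{u^2}\log P\Big(\min_{t\in[a,b]}X(t)>u\Big)=-\frac1{2\sigma_*^2(a,b)},
\end{equation}
where
\begin{equation}\label{eq:opt}
\sigma_*^2(a,b)=\min_{\mu}\iint R(s,t)\,\mu(ds)\mu(dt)
\end{equation}
and $\mu$ runs over the probability measures on $[a,b]$. A minimizer is called an optimal measure. Finer asymptotics were obtained in \cite{CS,WCS,HN,DHN}. They are expressed through the optimal measure, and the known tail estimates depend strongly on the size of its support. The measure itself is known in few cases. These include a class of Markov processes \cite{WCS} and fractional Brownian motion, treated in \cite{Selk} for $H\ge1/2$ and in \cite{HN} for $H<1/2$.

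The closest work to ours is that of Selk \cite{Selk} on increments $X(t)=Y(t+h)-Y(t)$, whose main example is fractional Gaussian noise. Put $T=(b-a)/h$. Theorems 2.10 and 2.12 of \cite{Selk} give a two-point optimal measure for $T\le1$ and a three-point one for $T=2$, under hypotheses that are checked there numerically. Questions 4.4 and 4.5 of that paper ask about $T=3,4,\dots$ and about noninteger $T>1$. For these lengths we are aware only of the first-order asymptotics of $\sigma_*^2$ as $T\to\infty$, which hold for general long-memory covariances; see \cite{AMS} and \cite[Proposition 2.4]{MS}.

We make four contributions. First, under a convexity assumption on the second derivative of the variance of $Y$, we find the exact range of lengths for which two atoms are optimal, and we settle $T=2$ with no numerical check (Theorem \ref{thm:short}). The assumption holds for fractional Gaussian noise with any $H\in(1/2,1)$. The remaining results concern fractional Gaussian noise only.

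Second, for $H\in(1/2,1)$ we show that these are, up to finitely many noninteger exceptions, the only lengths with a finitely supported optimal measure (Theorem \ref{thm:finite}). This is our main result. For every other length, and in particular for every integer $T\ge3$, the optimal measure consists of finitely many atoms and a nonzero density (Theorem \ref{thm:ac}). We do not obtain a closed formula for this density, and we do not decide whether noninteger exceptions occur.

Third, for $H\in(1/2,1)$ we give explicit bounds on $\sigma_*^2$ for every $T$, whose ratio is $(1+1/T)^{2-2H}$. We also find the second term as $T\to\infty$, with a coefficient defined by a variational problem on the half-line (Theorem \ref{thm:rate}).

Fourth, for $H\in(0,1/2]$ we solve \eqref{eq:opt} on every interval. The optimal measure is the stationary law of a random walk that is returned to the interval by an explicit kernel (Theorem \ref{thm:chain}).

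\section{Results}
We use the following criterion throughout.

\begin{theorem}[{\cite[Theorem 4.3]{AMS}, \cite[Theorem 3.1]{HN}}]\label{thm:check}
Let $\mu$ be a probability measure on $[a,b]$, with potential $\phi(t)=\int R(s,t)\mu(ds)$. Then $\mu$ is optimal if and only if $\phi$ attains its minimum over $[a,b]$ at every point of the support of $\mu$. In that case the minimum equals $\sigma_*^2(a,b)$.
\end{theorem}

\begin{remark}\label{rem:location}
Suppose that $\sigma_*^2>0$ and that the optimal measure is unique. By \cite[Theorem 2.3]{HN}, it is the weak limit as $u\to\infty$ of the law of the location of the minimum, given that the minimum exceeds $u$.
\end{remark}

Let $Y$ be a centered continuous Gaussian process with stationary increments, and let $V(t)=E(Y(|t|)-Y(0))^2$. After a change of time scale we may take $h=1$ and $[a,b]=[0,T]$. We write $\sigma^2(T)=\sigma_*^2(0,T)$. For functions and measures put
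\[
\Delta f=f(\cdot+1)-2f+f(\cdot-1).
\]
The covariance of $X(t)=Y(t+1)-Y(t)$ is $\Gamma(t-s)$, where $\Gamma=\frac12\Delta V$. We will use several times that
\begin{equation}\label{eq:max}
\Delta\tau\ge0\ \text{ implies }\ \tau=0
\end{equation}
for compactly supported signed measures $\tau$. Indeed, $\Delta\tau$ has total mass zero, so it vanishes, and then so does the Fourier transform of $\tau$.

Fractional Gaussian noise is the case $V(t)=|t|^\alpha$, where $\alpha=2H$. Its spectral density is a multiple of $(1-\cos\xi)|\xi|^{-1-\alpha}$, so every nonzero signed measure on $[0,T]$ has positive energy. Hence $\sigma^2(T)>0$ and there is a unique optimal measure $\mu_T$. By uniqueness and compactness, $\mu_T$ is symmetric about $T/2$ and weakly continuous in $T$.

The first subsection deals with general $Y$. The next three deal with fractional Gaussian noise for $H>1/2$, and the last with $H\le1/2$.

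\subsection{Two and Three Atoms}

\begin{assumption}\label{ass}
We have $V\in C^1(\mathbb R)$. On $(0,\infty)$ the function $k=V''/2$ exists and is of class $C^2$, with $k\ge0$, $k'<0$, and $k''$ positive and nonincreasing.
\end{assumption}

This holds for $V(t)=|t|^\alpha$ with $1<\alpha<2$, where $k(t)=H(2H-1)|t|^{\alpha-2}$.

\begin{lemma}\label{lem:q}
Under Assumption \ref{ass}, the function $q=-\Gamma'$ is positive on $(0,\infty)$. For some $t_0\le1$ it is strictly increasing on $[0,t_0]$ and strictly decreasing on $[t_0,\infty)$.
\end{lemma}
\begin{proof}
On $(0,1)$ the function $\Gamma''(t)=k(1+t)+k(1-t)-2k(t)$ is strictly increasing. On $(1,\infty)$ we have $\Gamma''=\Delta k>0$. This gives $t_0$. Positivity follows because $q(0)=0$ and $q(t)=-\int_{-1}^1(1-|z|)k'(t+z)\,dz>0$ for $t>1$.
\end{proof}

Define
\begin{gather*}
Q(s,t)=\Gamma(s)+\Gamma(t)-\Gamma(0)-\Gamma(s+t),\\
T_1=\inf\{s+t:\ s,t>0,\ Q(s,t)<0\},\qquad
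C^*=\frac{\Gamma(0)-2\Gamma(1)+\Gamma(2)}{\Gamma(0)-\Gamma(1)}.
\end{gather*}
The constant $C^*$ is the one in \cite{Selk}.

\begin{theorem}\label{thm:short}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] We have $1<T_1<\infty$, and $\frac12(\delta_0+\delta_T)$ is optimal if and only if $T\le T_1$.
\item[(ii)] For $T=2$ the measure $(\delta_0+C\delta_1+\delta_2)/(2+C)$ with $C=\max(C^*,0)$ is optimal, and $C<1$.
\item[(iii)] For fractional Gaussian noise with $1/2<H<1$ we have $T_1<\sqrt2$ and $C^*>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{thm:check}, the two-point measure fails to be optimal exactly when $Q(s,T-s)<0$ for some $s\in(0,T)$. The set of such $T$ is open. It is nonempty, since $Q(s,s)\to\Gamma(\infty)-\Gamma(0)<0$ as $s\to\infty$.

To see that it is a half-line, let $s\le t$ and
\[
Q(s,t)=\int_0^s\big(q(x+t)-q(x)\big)\,dx<0 .
\]
Choose $x\in(0,s)$ with $q(x+t)<q(x)$. Then $x+t>t_0$, so $q(s+t)<q(x)$. Since $x\le t\le s+t$, Lemma \ref{lem:q} gives $q(t)\ge\min\{q(x),q(s+t)\}=q(s+t)$. Thus $\partial_tQ=q(s+t)-q(t)\le0$ wherever $Q<0$ and $s\le t$, and $Q$ stays negative as $t$ increases. The set is therefore $(T_1,\infty)$.

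The function $x\mapsto Q(x,1-x)$ vanishes at $0$ and $1$. On $(0,1)$ its second derivative is
\[
k(1+x)-k(x)+k(2-x)-k(1-x)<0 .
\]
So it is positive on $(0,1)$, with nonzero slopes at both ends. The functions $x\mapsto Q(Tx,T-Tx)$ vanish at both ends and converge to it in $C^1[0,1]$ as $T\to1$. They are thus nonnegative for $T$ near $1$, and $T_1>1$.

(ii) We have $C^*<1$ because $\Gamma$ is strictly decreasing on $[0,\infty)$. Let $\phi$ be the potential of the stated measure, and put $e_j(s)=k(j+s)+k(j-s)$. For $0<s<1$,
\[
(2+C)\phi''(1+s)=\big(e_2(s)-e_1(s)\big)-(1-C)e_1(s)+2(1-C)k(s).
\]
Since $e_j'(s)=\int_{j-s}^{j+s}k''$, we have $0\le e_2'\le e_1'$. The right side is therefore decreasing, so $\phi'$ is concave on $[1,2]$. By symmetry $\phi'(1)=0$. Hence $\phi'$ can change sign on $[1,2]$ only from positive to negative, and the minimum of $\phi$ is attained at $1$ or $2$. Finally,
\[
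(2+C)\big(\phi(1)-\phi(2)\big)=(C-C^*)\big(\Gamma(0)-\Gamma(1)\big).
\]
This is nonnegative, and it is zero if $C>0$. Theorem \ref{thm:check} applies.

(iii) The sum $(\sqrt2+1)^\alpha+(\sqrt2-1)^\alpha$ occurs in both $\Gamma(\sqrt2)$ and $\Gamma(1/\sqrt2)$. Eliminating it gives
\[
Q(1/\sqrt2,1/\sqrt2)=(2^{1-H}-1)\big(\Gamma(\sqrt2)-1\big)<0 .
\]
So $T_1<\sqrt2$. In particular two atoms are not optimal for $T=2$, and (ii) forces $C^*>0$.
\end{proof}

\subsection{Lengths with a Finitely Supported Optimal Measure}
From now on $X$ is fractional Gaussian noise. Until Section \ref{sec:rough} we assume $1<\alpha<2$. The potential of $\mu_T$ is
\begin{equation}\label{eq:phi}
\phi(t)=\frac12\int|t-x|^\alpha\,\nu(dx),\qquad \nu=\Delta\mu_T .
\end{equation}
It is of class $C^1$, so $\phi'=0$ at all points of the support in $(0,T)$. We first show that atoms can only sit on two lattices. An interior atom then provides one free parameter, its mass, but imposes two equations, one on $\phi$ and one on $\phi'$. We go on to show that this overdetermined system rarely has a solution.

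Write $T=N+\theta$, with $N$ an integer and $0\le\theta<1$. Let $a_j=\mu_T(\{j\})$. For $1\le r\le N+1$ put
\[
\pi_r=\sum_{j=0}^{r-1}(r-j)(\delta_j+\delta_{T-j}),
\]
so that
\begin{equation}\label{eq:pi}
\Delta\pi_r=r(\delta_{-1}+\delta_{T+1})-(r+1)(\delta_0+\delta_T)+\delta_r+\delta_{T-r}.
\end{equation}
The next lemma tests the potential by second differences at points of the support, as is done for interaction energies in \cite{BCLR}. Endpoint atoms of finitely supported optimal measures appear in \cite{CS}.

\begin{lemma}\label{lem:atoms}
The points $0$ and $T$ are atoms of $\mu_T$. The atomic part of $\mu_T$ has the form $\sum_{r=1}^{N+1}\beta_r\pi_r$ with all $\beta_r\ge0$.
\end{lemma}
\begin{proof}
By Theorem \ref{thm:check} and Lemma \ref{lem:q}, $\mu_T$ is not a point mass. At the leftmost point $t$ of its support we thus have $\phi'(t)=\int q(x-t)\mu_T(dx)>0$. Hence $t=0$, and $0$ is isolated in the support. The same holds at $T$ by symmetry.

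By \eqref{eq:phi} and dominated convergence, as $\epsilon\downarrow0$,
\[
\frac{\phi(t+\epsilon)-2\phi(t)+\phi(t-\epsilon)}{\epsilon^\alpha}
=\int\Gamma\Big(\frac{t-x}\epsilon\Big)\nu(dx)\longrightarrow\nu(\{t\}).
\]
At an atom $t\in(0,T)$ the left side is nonnegative for small $\epsilon$. If $t$ is not an atom, then $\nu(\{t\})\ge0$ by the definition of $\nu$. So $\nu(\{t\})\ge0$ for all $t\notin\{0,T\}$. Applying \eqref{eq:max} to the atoms outside $\mathbb Z\cup(T+\mathbb Z)$, we see that there are none.

If $\theta>0$, the sequence $(a_j)_{j\ge0}$ is convex and vanishes for $j>N$. We take $\beta_r=a_{r-1}-2a_r+a_{r+1}$. If $\theta=0$, the sequence $a_0,\dots,a_N$ is convex and symmetric. We use the same formula for $r<N/2$, and half of it for $r=N/2$. What remains is the constant sequence $a_{\lfloor N/2\rfloor}$, which is a nonnegative multiple of $\pi_N$.
\end{proof}

\begin{lemma}\label{lem:long}
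Let $T\ge3$, and suppose that $\mu_T$ is finitely supported. Then $T$ is not an integer, $\beta_N>0$, and $T<14/(\alpha-1)$.
\end{lemma}
\begin{proof}
Put $c=\alpha(\alpha-1)(2-\alpha)$. We first show that $1$ and $2$ are atoms. If $a_1=0$, convexity leaves only the atoms $0$ and $T$. This is impossible since $T>T_1$. If $a_2=0$, the support is $\{0,1,T-1,T\}$ and $a_0\ge2a_1$. For $x\ge1$,
\[
q(x)=\frac c2\,x^{\alpha-3}\int_{-1}^1(1-|z|)(1+z/x)^{\alpha-3}\,dz .
\]
The integral decreases in $x$ by convexity, so $q(2)\le2^{\alpha-3}q(1)<q(1)/2$. This gives the contradiction
\[
\phi'(1)=-a_0\big(q(1)-q(T-1)\big)+a_1q(T-2)\le-a_1\big(q(1)-2q(2)\big)<0 .
\]
Thus $0$, $1$ and $2$ are atoms, and therefore
\begin{equation}\label{eq:L}
\mathcal L\phi:=\phi(2)-\phi(0)-2\phi'(1)=0 .
\end{equation}

We have $\mathcal L|\cdot-y|^\alpha=\lambda(y-1)$, where $\lambda$ is the odd function given by
\[
\lambda(x)=2\alpha x^{\alpha-1}-(x+1)^\alpha+|x-1|^\alpha=2\int_0^1z^{\alpha-1}q(x/z)\,dz>0,\qquad x>0 .
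\]
By Taylor's formula,
\begin{equation}\label{eq:lambda}
\lambda(x)=\frac c2\int_{-1}^1(1-|z|)^2(x+z)^{\alpha-3}\,dz,\qquad x\ge1 .
\end{equation}
So $\lambda$ is decreasing and strictly convex on $[1,\infty)$, and
\[
\Lambda:=\lambda(1)-\lambda(2)-\lambda(T-1)+\lambda(T)>0 .
\]
By \eqref{eq:pi},
\[
\ell_r:=2\mathcal L(\Gamma*\pi_r)=r\Lambda+\lambda(1)-\lambda(T-1)+\lambda(r-1)+\lambda(T-r-1).
\]
For $r\le N-1$ the last two terms are nonnegative, so $\ell_r>0$. Next,
\[
\ell_{N+1}=(N+1)\Lambda+\big[\lambda(1)-\lambda(2-\theta)\big]-\big[\lambda(T-1)-\lambda(N)\big]>0
\]
by convexity, since both brackets are taken over intervals of length $1-\theta$. Finally,
\begin{equation}\label{eq:lN}
\ell_N\ge N\Lambda+\lambda(1)-\lambda(1-\theta).
\end{equation}
Equation \eqref{eq:L} says that $\sum\beta_r\ell_r=0$. Hence $\beta_N>0$ and $\ell_N\le0$. By \eqref{eq:lN}, this excludes $\theta=0$.

Suppose now that $T\ge14/(\alpha-1)$, so that $T\ge14$ and $N\ge13/(\alpha-1)$. From \eqref{eq:lambda}, Jensen's inequality and the mean value theorem,
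\[
\lambda(1)-\lambda(2)\ge\frac c3(1-2^{\alpha-3})\ge\frac c6,\qquad
\lambda(T-1)-\lambda(T)\le\frac{2c}{3(T-2)^2}\le\frac c{216}.
\]
So $N\Lambda\ge\frac{13\cdot35}{216}\alpha(2-\alpha)>2\alpha(2-\alpha)$. For $x\in[0,1]$, concavity gives $(1+x)^\alpha-(1-x)^\alpha\ge2^\alpha x$ and $x^{\alpha-1}\le2-\alpha+x$. Therefore
\[
\lambda(x)\le2\alpha(x^{\alpha-1}-x)+x\lambda(1)\le2\alpha(2-\alpha)+\lambda(1).
\]
Now \eqref{eq:lN} gives $\ell_N>0$, a contradiction.
\end{proof}

The last lemma describes a collision of the two lattices. It allows coefficients of either sign. For $1\le m\le N$ consider the following linear system in $\beta\in\mathbb R^{m+1}$:
\begin{equation}\label{eq:system}
\phi_\beta(j)=\phi_\beta(0),\quad\phi_\beta'(j)=0\quad(1\le j\le m),
\qquad\text{where }\phi_\beta=\sum_{r=1}^{m+1}\beta_r\,\Gamma*\pi_r .
\end{equation}

\begin{lemma}\label{lem:merge}
Fix $m$ and $j,j'\in\{1,\dots,m\}$. Let $T\to j+j'$ along a sequence of nonintegers, and let $\beta=\beta(T)$ be bounded solutions of \eqref{eq:system}. Then $\beta_j\to0$ and $\beta_{j'}\to0$.
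\end{lemma}
\begin{proof}
Denote the points $j$ and $T-j'$, in increasing order, by $x$ and $x+\epsilon$. Let $b$ and $b'$ be the corresponding coefficients among $\beta_j,\beta_{j'}$. By \eqref{eq:pi}, on a fixed neighborhood of $j$,
\[
2\phi_\beta(t)=b|t-x|^\alpha+b'|t-x-\epsilon|^\alpha+W(t),
\]
with $W''$ uniformly bounded. By \eqref{eq:system} and the symmetry $\phi_\beta(T-t)=\phi_\beta(t)$, the function $\phi_\beta$ has equal values and zero derivative at the two points. Put $z=\epsilon^{1-\alpha}W'(x)$. These three conditions read
\[
\alpha b'=z,\qquad \alpha b=-z+O(\epsilon^{2-\alpha}),\qquad b-b'=-z+O(\epsilon^{2-\alpha}).
\]
Hence $(2/\alpha-1)z\to0$. Since $\alpha<2$, all of $z,b,b'$ tend to zero.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $X$ be fractional Gaussian noise with $1/2<H<1$. There is a finite set
\[
\mathcal F_H\subset\Big(T_1,\frac{14}{2H-1}\Big),\qquad \mathcal F_H\cap\mathbb Z=\{2\},
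\]
such that $\mu_T$ is finitely supported if and only if $T\le T_1$ or $T\in\mathcal F_H$.
\end{theorem}
\begin{proof}
Let $\mathcal F_H$ be the set of $T>T_1$ for which $\mu_T$ is finitely supported. By Theorem \ref{thm:short} and Lemma \ref{lem:long}, only its finiteness remains to be shown. Suppose that distinct nonintegers $T^{(i)}\in\mathcal F_H$ converge to $\bar T\ge T_1$. We may assume that $N$ and $m=\max\{j:a_j>0\}$ do not depend on $i$. We have $m\ge1$ since $T^{(i)}>T_1$. Also $m\in\{N-1,N\}$: this is clear for $N\le2$, and it follows from $\beta_N>0$ for $N\ge3$. The coefficients of $\mu_{T^{(i)}}$ are bounded nonzero solutions of \eqref{eq:system}.

Suppose first that $\bar T$ is an integer. By weak continuity $\mu_{\bar T}$ is supported on the integers, so $\bar T=2$. For $T=T^{(i)}$ close to $2$, the restriction of $\Delta\mu_T$ to $(1/2,3/2)$ is $\beta_1(\delta_1+\delta_{T-1})$. It tends to zero by Lemma \ref{lem:merge}. This contradicts
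\[
\Delta\mu_2(\{1\})=\frac{2-2C^*}{2+C^*}>0 .
\]

Suppose next that $\bar T\in(N,N+1)$. The matrix of \eqref{eq:system} is real analytic in $T$ on this interval. Its minors of order $m+1$ vanish at every $T^{(i)}$, and hence identically. So \eqref{eq:system} has a solution of norm one for every $T\in(N,N+1)$. Let $T$ tend to $n=m+1\ge2$, which is an endpoint of the interval. Lemma \ref{lem:merge} with $j'=n-j$ shows that $\beta_1,\dots,\beta_m\to0$, so $|\beta_n|\to1$. At $T=n$ we have $\pi_n=n(\delta_0+\dots+\delta_n)$. Therefore
\[
|\phi_\beta(1)-\phi_\beta(0)|\longrightarrow n\big(\Gamma(1)-\Gamma(n)\big)>0,
\]
which contradicts \eqref{eq:system}.
\end{proof}

\subsection{The Continuous Part}
We now describe $\mu_T$ for the remaining lengths. Put
\[
\gamma=H-\tfrac12,\qquad\psi=\phi-\sigma^2(T),\qquad S=\{t\in[0,T]:\psi(t)=0\}.
\]
The function $\psi$ is bounded on $\mathbb R$ and nonnegative on $[0,T]$, and $\mu_T$ is carried by $S$. Call the components of $(0,T)\setminus S$ gaps. For $t\in(0,T)$ let
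\[
J(t)=\int_{\mathbb R}\frac{\psi(y)}{|y-t|^{2+\alpha}}\,dy\in(-\infty,\infty].
\]
We view $\psi$ as the solution of an obstacle problem, an idea used for interaction energies in \cite{CDM}. Here the order of the problem is $1+\alpha>2$, as in \cite{DHP}, and it involves $\Delta\mu_T$ in place of $\mu_T$.

For a function $\eta$ write $\eta_{x,r}=r^{-1}\eta((\cdot-x)/r)$.

\begin{lemma}\label{lem:J}
There is a constant $c_1>0$ such that the following hold for $t\in(0,T)$.
\begin{enumerate}
\item[(i)] If $J(t)<\infty$ and $\eta$ is a smooth probability density supported in $[-1,1]$, then $\int\eta_{t,r}\,d\nu\to-c_1J(t)$ as $r\downarrow0$.
\item[(ii)] If there are gaps $(x-r,x+r)$ with $x\to t$ and $r\to0$, then $J(t)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convolution with the Riesz kernel $k$ is inverted by a positive multiple $D$ of $(-d^2/dy^2)^\gamma$. On compactly supported Lipschitz functions,
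\[
D\eta(y)=c_0\int\frac{\eta(y)-\eta(z)}{|y-z|^\alpha}\,dz,\qquad c_0>0 .
\]
Since $\psi''=k*\nu=\Gamma''*\mu_T\in L^1(\mathbb R)$, Fubini's theorem gives $\int\eta\,d\nu=\int\psi''D\eta$. Put $w=-(D\eta)''$. Off the support of $\eta$,
\begin{equation}\label{eq:w}
w(y)=c_1\int\eta(z)|y-z|^{-2-\alpha}\,dz,\qquad c_1=c_0\alpha(\alpha+1).
\end{equation}
For $\eta$ as in (i), two integrations by parts give
\begin{equation}\label{eq:test}
\int\eta_{x,r}\,d\nu=-\int\psi(y)\,r^{-2-\alpha}w\Big(\frac{y-x}r\Big)\,dy .
\end{equation}
For $x=t$ the factor multiplying $\psi(y)$ is bounded by a constant times $|y-t|^{-2-\alpha}$, and it tends to $c_1|y-t|^{-2-\alpha}$. Dominated convergence proves (i).

For (ii), let $\eta$ be the probability density proportional to $(1-y^2)_+^{1+\gamma}$. By \cite[Theorem 1]{Dyda}, $D\eta$ is a positive multiple of $1-\alpha y^2$ on $(-1,1)$. Together with \eqref{eq:w}, this shows that $w>0$ on $\mathbb R\setminus\{\pm1\}$. The function $D\eta$ is bounded, and at a small distance $\epsilon$ from $\pm1$ we have $(D\eta)'=O(\epsilon^{-\gamma})$ and $w=O(\epsilon^{-1-\gamma})$.

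Let $(x-r,x+r)$ be a gap with endpoints in $(0,T)$. Then $\psi=\psi'=0$ at both endpoints. We may integrate by parts separately on the gap and on the two remaining half-lines, and all boundary terms vanish. So \eqref{eq:test} still holds. Its left side is nonnegative, because $\mu_T$ vanishes on the gap and hence $\nu\ge0$ there. Now let $x\to t$ and $r\to0$. Fatou's lemma on $[0,T]$ and dominated convergence outside $[0,T]$ give $J(t)\le0$.
\end{proof}

\begin{theorem}\label{thm:ac}
Let $X$ be fractional Gaussian noise with $1/2<H<1$, and let $T>0$. Then
\[
\mu_T(dt)=\sum_{r=1}^{N+1}\beta_r\pi_r(dt)+p_T(t)\,dt
\]
with $\beta_r\ge0$ and $p_T\ge0$, and both endpoints are atoms. If $T>T_1$ and $T\notin\mathcal F_H$, then $p_T$ is bounded below by a positive constant on some open interval.
\end{theorem}
\begin{proof}
Let $S_0$ be the set of $t\in S\cap(0,T)$ that are interior to $S$ or satisfy the hypothesis of Lemma \ref{lem:J}(ii). Any other point of $S\cap(0,T)$ is an endpoint of a gap, so $S\setminus S_0$ is countable. On $S_0$ we have $J<\infty$.

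In Lemma \ref{lem:J}(i) take $\eta$ even and nonincreasing on $[0,1]$. Then $\int\eta_{t,r}\,d\nu$ is an average of the ratios $\nu([t-\epsilon,t+\epsilon])/(2\epsilon)$ over $\epsilon\le r$. By the differentiation theorem for measures, it tends to the density of $\nu$ almost everywhere. It tends to $\pm\infty$ almost everywhere with respect to the singular part of $\nu$. Hence the restriction of $\nu$ to $S_0$ is absolutely continuous, with density $-c_1J$.

Off $S$ we have $\nu\ge0$. So the singular continuous part of $\nu$ is nonnegative. As $\Delta$ respects the Lebesgue decomposition, \eqref{eq:max} shows that $\mu_T$ has no singular continuous part. With Lemma \ref{lem:atoms}, this gives the stated form.

If $T>T_1$ and $T\notin\mathcal F_H$, then $p_T\ne0$ by Theorem \ref{thm:finite}. By \eqref{eq:max}, $\Delta p_T<0$ on a set of positive measure. So $J(t)>0$ for some $t\in S_0$. By Lemma \ref{lem:J}(ii), this $t$ is interior to $S$. Near $t$ the function $J$ is continuous, and $2p_T\ge-\Delta p_T=c_1J$ almost everywhere.
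\end{proof}

\subsection{The Rate on Arbitrary Intervals}
We use a classical identity of P\'olya and Szeg\H o \cite{PS}:
\begin{equation}\label{eq:PS}
\int_{-1}^1|t-y|^{2s-1}(1-y^2)^{-s}\,dy=\frac\pi{\sin\pi s},\qquad|t|\le1,\quad0<s<1 .
\end{equation}
Put
\[
A=\frac{\pi H(2H-1)}{\sin\pi\gamma},\qquad B=\int_0^1\big(x(1-x)\big)^{-\gamma}dx,\qquad c_H=\frac AB .
\]
Let $\mathcal H$ be the completion of $C_c^\infty(\mathbb R)$ in the norm
\[
\|g\|^2=\iint k(x-y)g(x)g(y)\,dx\,dy .
\]
This is the homogeneous Sobolev space $\dot H^{-\gamma}$. Since $0<\gamma<1/2$, it is a space of distributions on which multiplication by a test function is bounded. By the Hardy--Littlewood--Sobolev inequality, $L^{1/H}$ embeds continuously in $\mathcal H$.

For a measure $\mu$ let $M\mu(x)=\mu([x-1,x])$. We identify densities with measures. The energy of $\mu$ in \eqref{eq:opt} is $\|M\mu\|^2$. Let
\[
\rho(x)=x^{-\gamma}\mathbf 1_{x>0},\qquad g_L(x)=x^{-\gamma}(1-x/L)^{-\gamma}\mathbf 1_{0<x<L}.
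\]
By \eqref{eq:PS} with $s=\gamma$,
\begin{equation}\label{eq:g}
k*g_L=AL^\gamma\ \text{ on }[0,L],\qquad\int g_L=BL^{1-\gamma},\qquad\|g_L\|^2=ABL .
\end{equation}
The function $e=\rho-M\rho$ belongs to $L^{1/H}$. Define
\[
d=\inf_\tau\|e-M\tau\|,\qquad d_T=\min_\mu\|g_{T+1}-M\mu\| .
\]
Here $\tau$ runs over the compactly supported signed measures on $[0,\infty)$ with $\rho+\tau\ge0$, which we call admissible, and $\mu$ runs over the finite positive measures on $[0,T]$. Write $L=T+1$. Expanding the square with \eqref{eq:g} and optimizing the mass of $\mu$, we find that the minimizer is a multiple of $\mu_T$ and that
\begin{equation}\label{eq:dT}
d_T^2=ABL-\frac{A^2L^{2\gamma}}{\sigma^2(T)} .
\end{equation}

\begin{lemma}\label{lem:layer}
We have $d>0$, and $d_T^2\to2d^2$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Write $\tilde f=f(L-\cdot)$. For fixed $f\in\mathcal H$ we have $\langle f,\tilde f\rangle\to0$ as $T\to\infty$, because test functions are dense and $k$ vanishes at infinity.

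The function $e_T=g_L-Mg_T$ is symmetric about $L/2$ and converges pointwise to $e$. For large $T$, the mean value theorem bounds it on $(0,L/2]$ by a constant times $\min(x^{-\gamma},x^{-1-\gamma})$. So $e_T-e-\tilde e\to0$ in $L^{1/H}$, and hence in $\mathcal H$. Let $\tau$ be admissible. Since $g_T\ge\rho$ on $(0,T)$, the measure $g_T+\tau+\tau(T-\cdot)$ is positive for large $T$. Using it in the definition of $d_T$ gives $\limsup d_T^2\le2\|e-M\tau\|^2$. Thus $\limsup d_T^2\le2d^2$.

Let $\mu^T$ attain $d_T$, and put $f_T=g_L-M\mu^T$, so that $f_T=\tilde f_T$. Along a sequence realizing $\liminf d_T$, we may assume that $f_T$ converges weakly to some $f\in\mathcal H$. The nonnegative functions $M\mu^T$ then converge as distributions, so the measures $\mu^T$ are locally bounded. Passing to a vague limit gives $f=\rho-M\mu^\infty$, with $\mu^\infty$ a locally finite positive measure on $[0,\infty)$. We have $f\ne0$, since $M\mu^\infty$ is locally bounded and $\rho$ is not. Moreover,
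\[
0\le\|f_T-f-\tilde f\|^2=d_T^2-2\|f\|^2+o(1).
\]
Both assertions follow once we show that $\|f\|\ge d$.

Put $\tau=\mu^\infty-\rho$, so that $M\tau=e-f\in\mathcal H$. Take a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\chi_n=\chi(\cdot/n)$. The measures $\chi_n\tau$ are admissible. By scaling, the multipliers $\chi_n$ are uniformly bounded on $\mathcal H$, so $\chi_nM\tau\to M\tau$. Since $|\tau|\le\tau+2\rho$, we have the pointwise bound
\[
|M(\chi_n\tau)-\chi_nM\tau|\le\frac{\sup|\chi'|}n\,\chi_{3n}\,(M\tau+2M\rho).
\]
As $k\ge0$, this bound passes to the norms. Now $\|\chi_{3n}M\tau\|=O(1)$, and the embedding of $L^{1/H}$ gives $\|\chi_{3n}M\rho\|=O(n^{1/2})$. Hence $M(\chi_n\tau)\to M\tau$ in $\mathcal H$, and $d\le\|e-M\tau\|=\|f\|$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $X$ be fractional Gaussian noise with $1/2<H<1$. For every $T>0$,
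\[
c_H(T+1)^{2H-2}\le\sigma^2(T)\le c_HT^{2H-2}.
\]
As $T\to\infty$,
\[
\sigma^2(T)=c_H\big(T+\kappa_H+o(1)\big)^{2H-2},\qquad\kappa_H=1-\frac{d^2}{(1-H)AB}\in(0,1).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:dT},
\[
\sigma^2(T)=c_HL^{2H-2}\Big(1-\frac{d_T^2}{ABL}\Big)^{-1}.
\]
This gives the lower bound. With Lemma \ref{lem:layer} it also gives the expansion and $\kappa_H<1$.

Since $Mg_T=\int_0^1g_T(\cdot-s)\,ds$, we have $\|Mg_T\|^2=\|g_T\|^2-v_T$, where
\[
v_T=\frac12\int_0^1\!\!\int_0^1\|g_T(\cdot-s)-g_T(\cdot-s')\|^2\,ds\,ds' .
\]
Using the density $g_T/\int g_T$ in \eqref{eq:opt}, we obtain
\[
\sigma^2(T)\le c_HT^{2H-2}\Big(1-\frac{v_T}{ABT}\Big),
\]
and in particular the upper bound. For $s\ne s'$, the difference inside the norm converges as a distribution to $\rho(\cdot-s)-\rho(\cdot-s')\ne0$. By Fatou's lemma, $\liminf v_T>0$. Comparing the last display with the expansion gives $\kappa_H>0$.
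\end{proof}

\subsection{Hurst Index at Most One Half}\label{sec:rough}
Let $0<H\le1/2$, and keep the notation $\alpha=2H$. We map $[0,T]$ affinely onto $[-1,1]$. The lag becomes $\ell=2/T$, and energies are divided by $(T/2)^\alpha$. Put $s=H+1/2$ and
\[
G(x)=\alpha\int_1^{\max(|x|,1)}(v^2-1)^{s-1}\,dv .
\]
We define a kernel $\Pi$ from $\mathbb R$ to $[-1,1]$. For $|x|\le1$ let $\Pi(x,\cdot)=\delta_x$. For $|x|>1$ let $\Pi(x,\cdot)$ be the point mass at the nearest endpoint if $H=1/2$, and let
\begin{equation}\label{eq:Pi}
\Pi(x,dy)=\frac{\sin\pi s}\pi\,(1-y^2)^{-s}\Big(\frac{(x^2-1)^s}{|x-y|}-G(x)\Big)\,dy
\end{equation}
if $H<1/2$. This is the hitting distribution of $[-1,1]$ for the symmetric stable process of index $1+2H$, found by Blumenthal, Getoor and Ray \cite{BGR}. A density of this form is optimal for fractional Brownian motion itself \cite[Example 2.7]{HN}. The properties that we need are classical, and we include their proof.

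\begin{lemma}\label{lem:sweep}
Each $\Pi(x,\cdot)$ is a probability measure, depending weakly continuously on $x$, and
\begin{equation}\label{eq:sweep}
\int|t-y|^\alpha\,\Pi(x,dy)=|t-x|^\alpha-G(x),\qquad|t|\le1 .
\end{equation}
For $H<1/2$ and each $|x|>1$, the density \eqref{eq:Pi} is bounded below by a positive constant.
\end{lemma}
\begin{proof}
By symmetry, only the case $H<1/2$, $x>1$ needs an argument. The function $(x^2-1)^s/(x+1)-G(x)$ vanishes at $x=1$ and has derivative $2(1-s)(x^2-1)^{s-1}/(x+1)>0$. This gives the lower bound. Replacing $y$ by $(1-xy)/(x-y)$ and $t$ by $(1-xt)/(x-t)$ in \eqref{eq:PS} gives
\[
\frac{\sin\pi s}\pi\int_{-1}^1|t-y|^\alpha\frac{(x^2-1)^s}{(1-y^2)^s(x-y)}\,dy=|t-x|^\alpha .
\]
Together with \eqref{eq:PS}, this is \eqref{eq:sweep}.

The derivative in $x$ of the density \eqref{eq:Pi} equals
\[
\frac{\sin\pi s}\pi\,(x^2-1)^{s-1}\,\partial_y\frac{(1-y^2)^{1-s}}{x-y},
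\]
so the total mass does not depend on $x$. As $x\downarrow1$ the mass concentrates at $1$, and \eqref{eq:sweep} at $t=-1$ shows that it equals one. This also proves continuity at $x=1$, and continuity elsewhere is clear.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $X$ be fractional Gaussian noise with $0<H\le1/2$, and let $T>0$. The Markov kernel
\[
K(x,\cdot)=\tfrac12\Pi(x+2/T,\cdot)+\tfrac12\Pi(x-2/T,\cdot)
\]
on $[-1,1]$ has a unique stationary law $\omega$. The optimal measure $\mu_T$ is the image of $\omega$ under $x\mapsto T(x+1)/2$. Its potential is constant on $[0,T]$, and
\[
\sigma^2(T)=(T/2)^{2H}\int G(x+2/T)\,\omega(dx).
\]
If $H<1/2$, then $\mu_T$ is absolutely continuous, with a density bounded below by a positive constant on $(0,T)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sweep}, $K$ is a Feller kernel on a compact space, so it has a stationary law $\omega$. By \eqref{eq:sweep}, the potential of $\omega$ at $t\in[-1,1]$ is
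\begin{multline*}
\int\Big(\tfrac12|t-x-\ell|^\alpha+\tfrac12|t-x+\ell|^\alpha-|t-x|^\alpha\Big)\omega(dx)\\
=\int|t-y|^\alpha(\omega K-\omega)(dy)+\frac12\int\big(G(x+\ell)+G(x-\ell)\big)\omega(dx).
\end{multline*}
The first integral on the right vanishes, and the second does not depend on $t$. So $\omega$ is optimal by Theorem \ref{thm:check}. It is therefore unique and symmetric, and the formula for $\sigma^2(T)$ follows.

Let $H<1/2$. A step that leaves $[-1,1]$ produces a density. So the singular part of $\omega$ is dominated by the average of its translates by $\pm\ell$. It vanishes by \eqref{eq:max}, applied with step $\ell$. Since $\sigma^2(T)>0$, the stationary chain makes such a step with positive probability. The lower bound on the density now follows from Lemma \ref{lem:sweep}.
\end{proof}

\section{Fractional Gaussian Noise and Brownian Increments}
We return to a general lag $h$. With $T=(b-a)/h$, self-similarity gives $\sigma_*^2(a,b)=h^{2H}\sigma^2(T)$.

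\begin{example}
Let $B_H$ be fractional Brownian motion with $1/2<H<1$, and put
\[
I=-\lim_{u\to\infty}\frac1{u^2}\log P\Big(\min_{t\in[a,b]}\big(B_H(t+h)-B_H(t)\big)>u\Big).
\]
By \eqref{eq:LDP} and Theorem \ref{thm:short}, $I=h^{-2H}/(1+\Gamma(T))$ if and only if $T\le T_1$. The three-point formula of \cite{Selk} for $T=2$ holds for every such $H$, with
\[
C^*=\frac{7+9^H-4^{H+1}}{4-4^H}\in(0,1).
\]
On every interval, Theorem \ref{thm:rate} gives
\[
\frac{(b-a)^{2-2H}}{2c_Hh^2}\le I\le\frac{(b-a+h)^{2-2H}}{2c_Hh^2}.
\]
\end{example}

\begin{example}
For $H=1/2$, the chain of Theorem \ref{thm:chain} is a simple random walk whose steps are cut off at the endpoints. By \eqref{eq:pi}, the potential of $\pi_{N+1}$ equals $2N+2-T$ on $[0,T]$. We recover the elementary solution for the triangular covariance,
\[
\mu_T=\frac{\pi_{N+1}}{(N+1)(N+2)},\qquad\sigma^2(T)=\frac{2N+2-T}{(N+1)(N+2)} .
\]
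\end{example}

\begin{example}
Let $b-a=nh$ with an integer $n\ge3$. The limit law of the location of a high minimum (Remark \ref{rem:location}) is of three different types. For $H<1/2$ it has a positive density and no atoms. For $H=1/2$ it is uniform on $\{a,a+h,\dots,b\}$. For $H>1/2$ it has atoms at $a$ and $b$, no atoms outside $\{a,a+h,\dots,b\}$, and a nonzero absolutely continuous part.
\end{example}

\section{Further Questions}
The following questions concern $1/2<H<1$.

\begin{question}
For which $H$ does $\mathcal F_H$ contain a point other than $2$? Is it always contained in $(1,3)$?
\end{question}

\begin{question}
Does the support of $\mu_T$ always have finitely many connected components?
\end{question}

\begin{question}
Does $\kappa_H$ have a closed form?
\end{question}

\begin{thebibliography}{99}

\bibitem{AMS}
R.~J. Adler, E.~Moldavskaya, and G.~Samorodnitsky.
\newblock On the existence of paths between points in high level excursion sets of Gaussian random fields.
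\newblock {\em Ann. Probab.}, 42(3):1020--1053, 2014.

\bibitem{BCLR}
D.~Balagu\'e, J.~A. Carrillo, T.~Laurent, and G.~Raoul.
\newblock Dimensionality of local minimizers of the interaction energy.
\newblock {\em Arch. Ration. Mech. Anal.}, 209:1055--1088, 2013.

\bibitem{BGR}
R.~M. Blumenthal, R.~K. Getoor, and D.~B. Ray.
\newblock On the distribution of first hits for the symmetric stable processes.
\newblock {\em Trans. Amer. Math. Soc.}, 99:540--554, 1961.

\bibitem{CDM}
J.~A. Carrillo, M.~G. Delgadino, and A.~Mellet.
\newblock Regularity of local minimizers of the interaction energy via obstacle problems.
\newblock {\em Comm. Math. Phys.}, 343:747--781, 2016.

\bibitem{CS}
A.~Chakrabarty and G.~Samorodnitsky.
\newblock Asymptotic behaviour of high Gaussian minima.
\newblock {\em Stochastic Process. Appl.}, 128(7):2297--2324, 2018.

\bibitem{DHP}
D.~Danielli, A.~Haj Ali, and A.~Petrosyan.
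\newblock The obstacle problem for a higher order fractional Laplacian.
\newblock arXiv:2305.07201, 2023.

\bibitem{DHN}
K.~D\k{e}bicki, E.~Hashorva, and S.~Novikov.
\newblock Tail behaviour of infimum of Gaussian processes.
\newblock arXiv:2611.11285, 2026.

\bibitem{Dyda}
B.~Dyda.
\newblock Fractional calculus for power functions and eigenvalues of the fractional Laplacian.
\newblock {\em Fract. Calc. Appl. Anal.}, 15(4):536--555, 2012.

\bibitem{HN}
E.~Hashorva and S.~Novikov.
\newblock High minima of Gaussian processes: overshoots and minimizer locations.
\newblock arXiv:2607.20714, 2026.

\bibitem{MS}
S.~Muirhead and F.~Severo.
\newblock Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities.
\newblock arXiv:2206.10723, 2022.

\bibitem{PS}
G.~P\'olya and G.~Szeg\H o.
\newblock \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen.
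\newblock {\em J. Reine Angew. Math.}, 165:4--49, 1931.

\bibitem{Selk}
Z.~Selk.
\newblock Large deviations for high minima of Gaussian processes with nonnegatively correlated increments.
\newblock arXiv:2103.04501, 2021.

\bibitem{WCS}
Z.~Wu, A.~Chakrabarty, and G.~Samorodnitsky.
\newblock High minima of non-smooth Gaussian processes.
\newblock {\em Electron. Commun. Probab.}, 24:Paper No. 53, 2019.

\end{thebibliography}

\end{document}
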